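\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\sgn}{sign}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\ts}{\tau^{*}}
\newcommand{\Ra}{\widetilde R}
\newcommand{\Da}{\widetilde D}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\ip}[2]{\langle #1\rangle_{#2}}

\title{Sign covariance with ties: a five-point identity\\
and a short proof of the nonnegative decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Bergsma and Dassios
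that, for any law of a real pair $(X,Y)$, the sign covariance and its
tie-symmetrised components satisfy
\[
 \ts=12\Da+24\Ra,\qquad \Da,\Ra\geq0,\qquad
 \Ra=0\ \Longleftrightarrow\ X\indep Y.
\]
The proof rests on one identity for five real numbers, valid with or without
ties.  Integrating it shows that $9\Ra$ is the mean of an explicit sum of
squares under the product of the margins, and that $9\Da$ is the mean of the
same sum under the joint law, plus further squares.  Keeping four of the
squares gives both sharp four-boundary inequalities at once.  The argument
applies directly to arbitrary laws and needs no finite-table certificate.  We
also prove the remaining parts of the theorem, and show that $\Da$
characterises independence whenever the joint law has a density with respect
to the product of its margins.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62H20; secondary 62H05, 62G10.

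\section{Introduction and main results}

Ordinal, rounded and censored data contain ties, so it matters whether a rank
measure of dependence keeps its properties when the margins have atoms.  For
the sign covariance of \citet{BD14} this was established only recently, and
the available proofs pass through long calculations on finite probability
tables.  This paper replaces those calculations by a pointwise identity.

For $z\in\R^4$ put
\[
 a(z)=\sgn\{|z_1-z_2|+|z_3-z_4|-|z_1-z_3|-|z_2-z_4|\},\qquad\sgn(0)=0.
\]
With $(X_i,Y_i)$, $i\geq1$, drawn independently from the law of $(X,Y)$, the
sign covariance is
\[
 \ts=\E\{a(X_1,X_2,X_3,X_4)\,a(Y_1,Y_2,Y_3,Y_4)\}.
\]
Throughout, $\mu$ is the joint law, $P_X$ and $P_Y$ are its margins, and
\[
 \pi=P_X\otimes P_Y,\qquad \nu=\mu-\pi,\qquad
 \Delta(x,y)=\nu\{(-\infty,x]\times(-\infty,y]\}.
\]
The functionals of \citet{Hoeffding} and \citet{BKR}, taken without
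normalising constants, are $D=\int\Delta^2\,d\mu$ and $R=\int\Delta^2\,d\pi$.
When the margins are atomless, $\ts=12D+24R$; see \citet{Yanagimoto},
\citet[Eq.~(6.1)]{DHS} and \citet[Rem.~1]{SDH}.  Atoms can destroy this
identity.

\citet{BD14} showed that $\ts$ is positive under dependence for discrete laws,
absolutely continuous laws and their mixtures, and conjectured that no
restriction is needed.  \citet{DHS} covered atomless margins.  The conjecture
was then proved in two ways.  \citet{GH} obtain $\ts\geq2R$ from a
sum-of-squares formula for pairs of labelled trees, followed by rational
approximation and quantisation.  \citet{BD26} prove more: they construct
components $\Da$ and $\Ra$ with $\ts=12\Da+24\Ra$ for all laws, and show that
each is nonnegative.  The decomposition itself is a short calculation.  The
difficulty lies in nonnegativity, above all that of $\Da$, which they certify
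on finite tables and then transfer by a limit.

Our contribution is a simpler proof of the two theorems of \citet{BD26}.
Substitute a fifth number for each argument of $a$ in turn, add the four
results, and subtract $a$.  The outcome is a positive semidefinite kernel in
the pairs $(z_1,z_4)$ and $(z_3,z_2)$ (Lemma~\ref{lem:five}).  Because $\nu$
has zero margins, integrating this kernel recovers both $\Da$ and $\Ra$
(Proposition~\ref{prop:squares}).

Several ingredients are borrowed, although each is proved here.  The
definitions, the calculation in Subsection~\ref{subsec:projection} and the way
sharpness is deduced follow \citet{BD26}.  Formula \eqref{eq:cut-gap} is their
cut--gap representation written on the real line; \citet{GH} use the same
count on trees.  The dependent law with $D=0$ is due to \citet{Yanagimoto},
and we use it in the form given by \citet{EvenZohar}.  Five-point relations
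without ties appear in \citet{DHS}, and \citet{Pachter} uses a five-leaf
identity for binary trees.  We claim no novelty for the tie-free case of
Lemma~\ref{lem:five}.  Its point is that the extra terms created by ties are
again positive semidefinite.

\subsection{Tie-symmetrised components}

Define the pair contrast
$\delta(z)=a(z_1,z_2,z_3,z_4)-a(z_1,z_4,z_2,z_3)$ and, for $Z=X$ or $Y$,
\[
 k_Z(z,z')=\tfrac13\E\,a(z,Z_1,z',Z_2),\qquad
 \ell_Z=\tfrac16\delta(Z_1,Z_2,Z_3,Z_4)+k_Z(Z_1,Z_2)+k_Z(Z_3,Z_4).
\]
The components of \citet{BD26} are
\[
 \Ra=\tfrac19\E\{a(X_1,X_2,X_3,X_4)\,a(Y_1,Y_2,Y_5,Y_6)\},
 \qquad \Da=\E(\ell_X\ell_Y).
\]
Let $J_<(t)=(-\infty,t)$ and $J_\leq(t)=(-\infty,t]$.  For
$\epsilon,\eta\in\{<,\leq\}$, the boundary versions of $\Delta$, $D$ and $R$
are
\[
 \Delta_{\epsilon,\eta}(x,y)=\nu\{J_\epsilon(x)\times J_\eta(y)\},\qquad
 D_{\epsilon,\eta}=\int\Delta_{\epsilon,\eta}^2\,d\mu,\qquad
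 R_{\epsilon,\eta}=\int\Delta_{\epsilon,\eta}^2\,d\pi.
\]

\subsection{Main results}

The following are Theorems~1 and~2 of \citet{BD26}.  The only change is in
part~(iv), which they state for purely atomic and for absolutely continuous
laws.

\begin{theorem}\label{thm:main}
Let $\mu$ be any probability law on $\R^2$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em,itemsep=2pt,topsep=2pt]
\item $\ts=12\Da+24\Ra$ with $\Da\geq0$ and $\Ra\geq0$.  In particular
$\ts\geq0$.
\item Independence implies $\Da=\Ra=0$.  Each of the conditions $\Ra=0$ and
$\ts=0$ is equivalent to $X\indep Y$.
\item If $P_X$ and $P_Y$ have no atoms, then $\Da=D$ and $\Ra=R$.
\item If $\mu\ll\pi$, then $\Da=0$ is equivalent to $X\indep Y$.  This covers
all purely atomic laws and all laws with a Lebesgue density.  There is,
however, a dependent law with uniform margins and $\Da=0$.
\item If $\mu$ is purely atomic and dependent, then $\ts>24\Ra$.  The ratio
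$\ts/\Ra$ tends to $24$ along some sequence of dependent finite probability
tables, so the constant in $\ts\geq24\Ra$ cannot be increased.
\end{enumerate}
\end{theorem}

\begin{theorem}[Four-boundary inequalities]\label{thm:boundary}
For any probability law on $\R^2$,
\begin{equation}\label{eq:boundary}
 \boxed{\quad
 9\Da\geq\sum_{\epsilon,\eta}D_{\epsilon,\eta},\qquad
 9\Ra\geq\sum_{\epsilon,\eta}R_{\epsilon,\eta}.\quad}
\end{equation}
Hence $\ts\geq24\Ra+\frac43\sum_{\epsilon,\eta}D_{\epsilon,\eta}
\geq24\Ra\geq0$.  Neither factor $9$ can be lowered.
\end{theorem}

\subsection{Projections and proof of the decomposition}
\label{subsec:projection}

For bounded Borel functions $\phi,\psi$ on $\R^4$ and finite signed measures
$m_1,\ldots,m_4$ on $\R^2$, write
\[
 \ip{\phi,\psi}{m_1m_2m_3m_4}
 =\int\phi(x_1,\ldots,x_4)\,\psi(y_1,\ldots,y_4)\prod_{i=1}^4m_i(dx_i,dy_i).
\]
We say that slot $i$ carries $m_i$.  Thus $\ts=\ip{a,a}{\mu\mu\mu\mu}$.

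Let $I_{ij\mid kl}(z)$ be the indicator that $z_i,z_j$ both lie strictly below
$z_k,z_l$, or both strictly above them.  At most one of the three pairings can
be separated in this way.  Since
$|u-v|=\int(\1\{u\leq t\}-\1\{v\leq t\})^2\,dt$, the argument of the sign in
$a(z)$ equals
\[
 2\int(\1\{z_1\leq t\}-\1\{z_4\leq t\})(\1\{z_3\leq t\}-\1\{z_2\leq t\})\,dt.
\]
The integrand is $1$ if $t$ separates $z_1,z_3$ from $z_2,z_4$, is $-1$ if $t$
separates $z_1,z_2$ from $z_3,z_4$, and is $0$ otherwise.  Therefore
\begin{equation}\label{eq:indicators}
 a=I_{13\mid24}-I_{12\mid34},\qquad
 \delta=I_{13\mid24}+I_{14\mid23}-2I_{12\mid34}.
\end{equation}
In particular, $\delta$ is invariant under the permutations that preserve the
pairing $12\mid34$, and
\begin{equation}\label{eq:symmetrise}
 a(z,u,z',v)+a(z,v,z',u)=-\delta(z,z',u,v).
\end{equation}

Permuting the slots produces every permutation of the three indicators.  So,
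for a finite signed measure $m$, the number $\ip{I,I'}{mmmm}$ has one value
$p$ when the indicators $I,I'$ coincide and one value $q$ when they differ.
By \eqref{eq:indicators},
\begin{equation}\label{eq:three}
 \ip{\delta,\delta}{mmmm}=6(p-q)=3\ip{a,a}{mmmm}.
\end{equation}
Next, at the point $(z,z',Z_1,Z_2)$, let $\alpha(z,z')$ be the mean of
$I_{12\mid34}$ and $\beta(z,z')$ the common mean of the other two indicators.
Then $3k_Z=\alpha-\beta$, which is symmetric, and
$\E\alpha(z,Z_3)=\E\beta(z,Z_3)$ by exchangeability.  Hence
\begin{equation}\label{eq:projections}
\begin{gathered}
 \E\,\delta(z,z',Z_1,Z_2)=-6k_Z(z,z'),\qquad
 \E\,\delta(z,Z_1,z',Z_2)=3k_Z(z,z'),\\
 \E\,k_Z(z,Z_1)=0.
\end{gathered}
\end{equation}
Likewise $\E\,a(z,z',Z_1,Z_2)=-3k_Z(z,z')$, so that
$\Ra=\E\{k_X(X_1,X_2)k_Y(Y_1,Y_2)\}$.

Now expand $\E(\ell_X\ell_Y)$.  The product of the two contrasts contributes
$\ts/12$, by \eqref{eq:three}.  By \eqref{eq:projections}, each of the four
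products of a contrast and a $k$-term contributes $-\Ra$, and the products of
two $k$-terms contribute $\Ra$, $\Ra$, $0$ and $0$.  Thus $\Da=\ts/12-2\Ra$,
that is,
\begin{equation}\label{eq:decomposition}
 \ts=12\Da+24\Ra.
\end{equation}

\medskip
\noindent\emph{Proof strategy.}
Section~\ref{sec:squares} writes both components as averages of squares, which
gives \eqref{eq:boundary}.  Section~\ref{sec:zero} derives the zero sets from
one fact about signed measures on the line and checks the examples.

\section{Cut--gap algebra and the sum-of-squares representation}
\label{sec:squares}

For $s\in\R$ and a function $\phi$ on $\R^4$, put
\[
\begin{aligned}
 (L_s\phi)(z)={}&\phi(s,z_2,z_3,z_4)+\phi(z_1,s,z_3,z_4)\\
 &+\phi(z_1,z_2,s,z_4)+\phi(z_1,z_2,z_3,s)-\phi(z).
\end{aligned}
\]
Define two bounded Borel functions on $\R^2$ by
\[
 Q_m(x,y)=\ip{L_xa,L_ya}{\nu m\nu m},\qquad m\in\{\pi,\nu\}.
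\]
This section proves the following representation.

\begin{proposition}[sum-of-squares representation]\label{prop:squares}
For every law $\mu$, the function $Q_\nu$ is a nonnegative constant,
$Q_\pi\geq\sum_{\epsilon,\eta}\Delta_{\epsilon,\eta}^2$ everywhere, and
\begin{equation}\label{eq:representation}
 \boxed{\quad
 9\Ra=\int Q_\pi\,d\pi,\qquad
 9\Da=\int Q_\pi\,d\mu+\frac34\,Q_\nu.\quad}
\end{equation}
\end{proposition}

We first compute $L_sa$.  For real $t$, define two cut functions and a gap
function by
\begin{gather*}
 c_t(u,v)=\1\{u\leq t\}-\1\{v\leq t\},\qquad
 c_{t-}(u,v)=\1\{u<t\}-\1\{v<t\},\\
 g_t(u,v)=\1\{u<t<v\}-\1\{v<t<u\},
\end{gather*}
and let
\[
 w_{s,t}(u,v)=g_t(u,v)-g_t(u,s)-g_t(s,v).
\]
If $t\notin\{u,v,s\}$, then $g_t$ can be replaced by $c_t$ in the last
formula, and so $w_{s,t}(u,v)=0$.  For a function $f$ on $\R^2$, write
$[f](z)=f(z_1,z_4)f(z_3,z_2)$.  At any given $z$, each sum over $t$ below has
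only finitely many nonzero terms.

\begin{lemma}[five-point identity]\label{lem:five}
For every $s\in\R$, at every point of $\R^4$,
\begin{equation}\label{eq:five}
 \boxed{\quad L_sa=[c_s]+[c_{s-}]+\sum_{t\in\R}[w_{s,t}].\quad}
\end{equation}
\end{lemma}

\begin{proof}
Multiplying out $c_t(u,v)=\1\{u\leq t<v\}-\1\{v\leq t<u\}$ gives
\[
\begin{aligned}
 {[c_t]}(z)={}&\1\{z_1,z_3\leq t<z_2,z_4\}+\1\{z_2,z_4\leq t<z_1,z_3\}\\
 &-\1\{z_1,z_2\leq t<z_3,z_4\}-\1\{z_3,z_4\leq t<z_1,z_2\},
\end{aligned}
\]
and $[g_t]$ is the same expression with all inequalities strict.  Since
$\sum_t(\1\{b\leq t<b'\}-\1\{b<t<b'\})=\1\{b<b'\}$, it follows from
\eqref{eq:indicators} that
\begin{equation}\label{eq:cut-gap}
 a=\sum_t\bigl([c_t]-[g_t]\bigr).
\end{equation}
For any $f$, put $f^s(u,v)=f(u,s)+f(s,v)$.  Then
\[
 L_s[f](z)=f^s(z_1,z_4)f(z_3,z_2)+f(z_1,z_4)f^s(z_3,z_2)-[f](z),
\]
and completing the square gives $L_s[f]=[f^s]-[f-f^s]$.  From the definitions,
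\[
 c_t^s=c_t,\qquad g_t-g_t^s=w_{s,t},\qquad
 g_t^s=\begin{cases}c_t,&t>s,\\0,&t=s,\\c_{t-},&t<s.\end{cases}
\]
Applying $L_s$ to \eqref{eq:cut-gap} therefore yields
\[
 L_sa=\sum_t\bigl([c_t]-[g_t^s]+[w_{s,t}]\bigr)
 =[c_s]+\sum_{t<s}\bigl([c_t]-[c_{t-}]\bigr)+\sum_t[w_{s,t}].
\]
The middle sum adds the jumps to the left of $s$ of the step function
$t\mapsto[c_t](z)$, which is zero for $t<\min_iz_i$.  It therefore equals
$[c_{s-}]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:squares}]
Both margins of $\nu$ are zero.  This gives the \emph{cancellation rule}: if
slot $i$ carries $\nu$, and either $\phi$ or $\psi$ does not depend on its
$i$th argument, then $\ip{\phi,\psi}{m_1m_2m_3m_4}=0$.

\medskip
\noindent\emph{The squares.}
For $t\ne s$, the term $[w_{s,t}](z)$ vanishes unless
$t\in\{z_1,z_4\}\cap\{z_2,z_3\}$.  Almost surely, independent copies of $Z$ can
tie only at an atom.  Hence \eqref{eq:five} gives
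$L_sa=\sum_{f\in\mathcal F_s^Z}[f]$ almost everywhere for $P_Z^{\otimes4}$,
where $\mathcal F_s^Z$ is the countable list
\[
 c_s,\quad c_{s-},\quad w_{s,t}\quad(t=s\text{ or $t$ an atom of }P_Z).
\]
The terms are uniformly bounded, and at most five are nonzero at any point.
The exceptional null sets do not affect $Q_m$, because $|\nu|\leq\mu+\pi$.  In
$Q_m$, each of the slot pairs $(1,4)$ and $(3,2)$ carries $\nu\otimes m$, so
Fubini's theorem gives
\begin{equation}\label{eq:squares}
 Q_m(x,y)=\sum_{f\in\mathcal F_x^X}\sum_{h\in\mathcal F_y^Y}
 \left\{\iint f(x_1,x_2)\,h(y_1,y_2)\,\nu(dx_1,dy_1)\,m(dx_2,dy_2)\right\}^2.
\end{equation}
Thus $Q_\nu\geq0$.  For $m=\pi$, take $f\in\{c_x,c_{x-}\}$ and
$h\in\{c_y,c_{y-}\}$.  The indicators involving $x_2$ or $y_2$ drop out by
cancellation, and the four integrals are the four numbers
$\Delta_{\epsilon,\eta}(x,y)$.  Thus
$Q_\pi\geq\sum_{\epsilon,\eta}\Delta_{\epsilon,\eta}^2$.

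\medskip
\noindent\emph{Expansion about independence.}
Put $T_4=\ip{\delta,\delta}{\nu\nu\nu\nu}$ and
$T_3=\ip{\delta,\delta}{\nu\nu\nu\pi}$, and substitute $\mu=\pi+\nu$ in each
slot of $3\ts=\ip{\delta,\delta}{\mu\mu\mu\mu}$.  By the symmetry of $\delta$,
the four terms with exactly one $\pi$ all equal $T_3$.  Since $\pi$ is a
product measure, \eqref{eq:projections} shows that integrating two slots
against $\pi$ leaves $36k_Xk_Y$ if they are $\{1,2\}$ or $\{3,4\}$, and
$9k_Xk_Y$ in the other four cases.  A further integration against $\pi$ gives
zero.  So the terms with three or four $\pi$'s vanish, and
$\int k_Xk_Y\,d\nu^{\otimes2}=\int k_Xk_Y\,d\mu^{\otimes2}=\Ra$.  Hence
$3\ts=T_4+4T_3+(2\cdot36+4\cdot9)\Ra$.  Using \eqref{eq:decomposition}, we have
\begin{equation}\label{eq:expansion}
 \ip{\delta,\delta}{\nu\nu\pi\pi}=36\Ra,\qquad
 9\Da=\tfrac14T_4+T_3+9\Ra.
\end{equation}

\medskip
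\noindent\emph{Identification.}
In $Q_\nu$, the cancellation rule removes all four substituted terms from
$L_xa$ and from $L_ya$.  By \eqref{eq:three},
$Q_\nu=\ip{a,a}{\nu\nu\nu\nu}=T_4/3$, a constant.

In $Q_\pi$, it removes the substitutions in slots $1$ and $3$.  What remains of
$L_xa$ is
\[
 a(x_1,x,x_3,x_4)+a(x_1,x_2,x_3,x)-a(x_1,x_2,x_3,x_4).
\]
Let $e_x$ be the unit mass at $x$.  By \eqref{eq:symmetrise}, integrating $x_2$
and $x_4$ against $P_X$ turns this expression into
\[
 -\iint\delta(x_1,x_3,u,v)\,(e_x-\tfrac12P_X)(du)\,P_X(dv).
\]
The same holds in the second coordinate, so
\[
 Q_\pi(x,y)=\ip{\delta,\delta}{\nu\nu\lambda\pi},\qquad
 \lambda=(e_x-\tfrac12P_X)\otimes(e_y-\tfrac12P_Y).
\]
The mean of $\lambda$ is $\frac14\pi$ when $(x,y)$ has law $\pi$, and
$\mu-\frac34\pi=\nu+\frac14\pi$ when $(x,y)$ has law $\mu$.  The first identity
in \eqref{eq:expansion} then gives
\[
 \int Q_\pi\,d\pi=9\Ra,\qquad \int Q_\pi\,d\mu=T_3+9\Ra,
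\]
and the second gives \eqref{eq:representation}.
\end{proof}

\section{Zero sets and sharpness}\label{sec:zero}

\subsection{Vanishing discrepancies}

Let $N$ be the Borel set on which all four $\Delta_{\epsilon,\eta}$ vanish.
Part~(a) below also follows from \citet[Thm.~2]{WDM}.  Part~(b) joins the
absolutely continuous case \citep{Hoeffding,Yanagimoto} and the purely atomic
case \citep{BD26} in one argument.

\begin{proposition}[zero sets]\label{prop:zero}
Each of the following conditions implies $X\indep Y$:
\textup{(a)}~$\pi(N)=1$; \textup{(b)}~$\mu(N)=1$ and $\mu\ll\pi$.
\end{proposition}

\begin{lemma}\label{lem:line}
Let $\sigma$ be a finite signed Borel measure on $\R$, and let $E$ be the set
of $t$ with $\sigma\{J_<(t)\}=\sigma\{J_\leq(t)\}=0$.  Then $\sigma$ vanishes
on every Borel subset of $E$.
\end{lemma}

\begin{proof}
Every interval with both endpoints in $E$ has $\sigma$-measure zero.  A
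nonempty compact set $K\subseteq E$ is obtained from $[\min K,\max K]$ by
deleting countably many disjoint open intervals with endpoints in $K$.  Hence
$\sigma(K)=0$, and inner regularity of $|\sigma|$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Write $N^y=\{x:(x,y)\in N\}$.  For all $y$ and $\eta$, Lemma~\ref{lem:line}
shows that the measure $\sigma_{y,\eta}=\nu\{\,\cdot\times J_\eta(y)\}$
vanishes on the Borel subsets of $N^y$.

(a) For $P_Y$-almost every $y$ we have $P_X(N^y)=1$.  As
$\sigma_{y,\eta}\ll P_X$, it follows that $\sigma_{y,<}=\sigma_{y,\leq}=0$ for
these $y$.  Now fix a Borel set $A$ and apply the lemma to
$\sigma=\nu(A\times\cdot\,)$.  Here $P_Y(E)=1$ and $\sigma\ll P_Y$, so
$\sigma=0$.  Thus $\nu=0$.

(b) Choose a Borel density $\varphi=d\nu/d\pi$ with $\varphi(x,\cdot)$
integrable for every $x$.  The $P_X$-density of $\sigma_{y,\eta}$ is
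\[
 \psi_\eta(x,y)=\int_{J_\eta(y)}\varphi(x,t)\,P_Y(dt).
\]
By Fubini's theorem, $\psi_<=\psi_\leq=0$ at $\pi$-almost every point of $N$.
For each $x$, the lemma applied to $\varphi(x,t)P_Y(dt)$ shows that
$\varphi(x,y)=0$ for $P_Y$-almost every $y$ with
$\psi_<(x,y)=\psi_\leq(x,y)=0$.  So $\varphi=0$ at $\pi$-almost every point of
$N$.  Hence $\pi(N)=\mu(N)=1$, and (a) applies.
\end{proof}

\subsection{Completion and sharpness}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:boundary}]
\noindent\emph{Inequalities.}
Proposition~\ref{prop:squares} gives \eqref{eq:boundary}.  With
\eqref{eq:decomposition}, this proves part~(i) and the lower bounds for $\ts$
in Theorem~\ref{thm:boundary}.

\medskip
\noindent\emph{Atomless margins.}
Here $\mathcal F_x^X$ consists of $c_x$, $c_{x-}$ and $w_{x,x}=g_x$, which agree
$P_X^{\otimes2}$-almost everywhere, and similarly for $\mathcal F_y^Y$.  The
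nine integrals in \eqref{eq:squares} are therefore equal.  Their value is
$\Delta(x,y)$ for $m=\pi$, and zero for $m=\nu$ by cancellation.  So
$Q_\pi=9\Delta^2$ and $Q_\nu=0$, and \eqref{eq:representation} becomes
part~(iii).

\medskip
\noindent\emph{Zero sets.}
Under independence $\nu=0$, so $\Da=\Ra=\ts=0$ by \eqref{eq:representation}
and \eqref{eq:decomposition}.  If $\ts=0$, then $\Ra=0$ by part~(i).  If
$\Ra=0$, then $\pi(N)=1$ by \eqref{eq:boundary}, and
Proposition~\ref{prop:zero}(a) gives independence.  This proves part~(ii).

Similarly, $\Da=0$ gives $\mu(N)=1$, and hence independence when $\mu\ll\pi$.
A purely atomic law satisfies $\mu\ll\pi$ because each of its atoms is an atom
of $\pi$.  So does a law with a Lebesgue density, because it gives no mass to
the set where the product of the marginal densities vanishes.  This proves the
positive assertions of part~(iv) and, by \eqref{eq:decomposition}, the strict
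inequality in part~(v).

\medskip
\noindent\emph{Yanagimoto's example.}
Let $X$ and $V$ be independent and uniform on $(0,1)$, and put
\[
 Y=\begin{cases}\min\{V,X/2\},&V<X,\\ \max\{V,(1+X)/2\},&V\geq X.\end{cases}
\]
The pair $(1-X,1-Y)$ has the same law as $(X,Y)$.  For $0\leq2y\leq x\leq1$,
\[
\begin{aligned}
 \Pr(X\leq x,Y\leq y)&=\Pr(V<X\leq2y)+\Pr(2y<X\leq x,\ V\leq y)\\
 &=2y^2+(x-2y)y=xy.
\end{aligned}
\]
Taking $x=1$ and using the symmetry shows that $Y$ is uniform.  Thus $\Delta$
vanishes on the triangle $y\leq x/2$ in the unit square and, by symmetry, on
the triangle $y\geq(1+x)/2$.  These triangles carry $\mu$, so $\Da=D=0$.  Their
total area is $1/2$, so $\mu\ne\pi$.  This completes part~(iv).

\medskip
\noindent\emph{Sharp constants.}
The law just constructed has $\ts=24\Ra>0$.  Consider the finite tables given
by $(\lceil nX\rceil,\lceil nY\rceil)$.  Almost surely, for all large $n$,
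rounding preserves the order of $X_1,\ldots,X_6$ and that of $Y_1,\ldots,Y_6$.
By \eqref{eq:indicators} and bounded convergence, the values of $\ts$ and $\Ra$
for these tables converge to those for $(X,Y)$.  The tables are therefore
eventually dependent and have $\ts/\Ra\to24$, which completes part~(v).

Finally, let $X=Y$ be uniform on $\{0,1\}$.  Then $\ts=1/4$ and
$k_X=\pm1/12$ on $\{0,1\}^2$, so $\Ra=1/144$ and, by \eqref{eq:decomposition},
$\Da=1/144$.  At each point of $\{0,1\}^2$, one of the four discrepancies
equals $1/4$ and the others vanish.  Both sides of each inequality in
\eqref{eq:boundary} thus equal $1/16$.
\end{proof}

\section{Further consequences and comparison}

Nothing in this section is needed for the two theorems.

\subsection{The fourth-order term}

Take $m=\nu$ in \eqref{eq:squares}.  Cancellation removes the cut functions and
replaces $w_{x,s}$ and $w_{y,t}$ by $g_s$ and $g_t$.  Since $\nu$ has zero
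margins, the remaining integral equals $2\xi(s,t)$, where
\[
 \xi=\Delta_{<,<}\Delta_{\leq,\leq}-\Delta_{<,\leq}\Delta_{\leq,<}.
\]
This determinant is zero unless $s$ is an atom of $P_X$ and $t$ is an atom of
$P_Y$.  Hence, for every law,
\[
 9\Da=\int Q_\pi\,d\mu+3\sum_{s,t}\xi(s,t)^2,
\]
and the last sum disappears as soon as one margin is atomless.

As a check, let $X=Y$ be uniform on $\{1,2,3\}$.  Formula \eqref{eq:squares}
gives $Q_\pi(1,1)=Q_\pi(3,3)=40/729$ and $Q_\pi(2,2)=130/729$, and the only
nonzero determinant is $\xi(2,2)=1/27$.  So $9\Da=70/729+3/729$, which matches
the value $\Da=73/6561$ computed by \citet{BD26}.

\subsection{Comparison with the earlier proofs}

\citet{BD26} treat the two components separately.  For $\Ra$ they use a
cut-to-gap matrix and an energy identity.  For $\Da$ they add a gap--gap
correction, an adjacent-row energy, shift identities and a three-block
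certificate.  A quantisation lemma then leads to general laws, and the atomless
identity and two zero-set theorems are quoted from the literature.  \citet{GH}
also start from a finite identity, with four families of squares weighted by
conditional cell frequencies.  Their result covers general trees but does not
address the two components.

In both of these proofs, the positivity calculation involves the two
coordinates together.  Here it is carried out in Lemma~\ref{lem:five}, for one
coordinate and before any law is chosen.  The second coordinate enters only by
multiplying two positive semidefinite kernels in \eqref{eq:squares}.  No step
divides by the mass of a row or a cell, and the same calculation serves for
atomic, continuous and singular laws.

\begin{thebibliography}{99}

\bibitem[Bergsma and Dassios(2014)]{BD14}
W.~Bergsma and A.~Dassios.
A consistent test of independence based on a sign covariance related to
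Kendall's tau.
\emph{Bernoulli}, 20:1006--1028, 2014.

\bibitem[Bergsma and Dassios(2026)]{BD26}
W.~Bergsma and A.~Dassios.
Bergsma--Dassios sign covariance with ties: a nonnegative decomposition and
sharp bounds.
arXiv:2609.06529, 2026.

\bibitem[Blum et~al.(1961)]{BKR}
J.~R. Blum, J.~Kiefer and M.~Rosenblatt.
Distribution free tests of independence based on the sample distribution
function.
\emph{Ann. Math. Statist.}, 32:485--498, 1961.

\bibitem[Drton et~al.(2020)]{DHS}
M.~Drton, F.~Han and H.~Shi.
High-dimensional consistent independence testing with maxima of rank
correlations.
\emph{Ann. Statist.}, 48:3206--3227, 2020.

\bibitem[Even-Zohar(2020)]{EvenZohar}
C.~Even-Zohar.
independence: Fast rank tests.
arXiv:2010.09712, 2020, with the accompanying R package.

\bibitem[Gr\"unewald and Huang(2026)]{GH}
S.~Gr\"unewald and L.~Huang.
Bergsma--Dassios sign covariance characterises independence for arbitrary
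real-valued bivariate laws.
arXiv:2608.30331, 2026.

\bibitem[Hoeffding(1948)]{Hoeffding}
W.~Hoeffding.
A non-parametric test of independence.
\emph{Ann. Math. Statist.}, 19:546--557, 1948.

\bibitem[Pachter(2026)]{Pachter}
L.~Pachter.
The maximum quartet distance between phylogenetic trees.
arXiv:2608.03542, 2026.

\bibitem[Shi et~al.(2022)]{SDH}
H.~Shi, M.~Drton and F.~Han.
On the power of Chatterjee's rank correlation.
\emph{Biometrika}, 109:317--333, 2022.

\bibitem[Weihs et~al.(2018)]{WDM}
L.~Weihs, M.~Drton and N.~Meinshausen.
Symmetric rank covariances: a generalized framework for nonparametric measures
of dependence.
\emph{Biometrika}, 105:547--562, 2018.

\bibitem[Yanagimoto(1970)]{Yanagimoto}
T.~Yanagimoto.
On measures of association and a related problem.
\emph{Ann. Inst. Statist. Math.}, 22:57--63, 1970.

\end{thebibliography}

\end{document}
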